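# Private Entropy Estimation for Tree-structured Distributions Without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally private data collection is easiest to deploy when the server queries all users at once. We ask how many users such a non-interactive algorithm needs to estimate, within $\epsilon d$, the Shannon entropy of a tree-structured distribution on $d$ variables of constant support size. With interaction, $\tilde O(d)$ users suffice. The best known non-interactive algorithm uses $\tilde O(d^2)$, and a quadratic lower bound has been stated for algorithms that observe two variables per sample. We show that the correct exponent is $3/2$. For every fixed $\epsilon$, we give a non-interactive $\alpha$-locally differentially private algorithm with $O(d^{3/2}\log d/\alpha^2)$ users, each sending one bit about two variables. The quadratic bound therefore fails once the server may choose the pairs at random. We also prove that, for a small constant $\epsilon$, every non-interactive private algorithm needs $\Omega(d^{3/2}/\alpha^2)$ users, even if its messages are arbitrarily long and depend on all $d$ variables.

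## 1 Introduction

Distributed estimation algorithms are usually judged by their sample size, privacy and communication. In deployment it also matters whether the server must wait for some users before it queries others. Here we study the cost of removing this interaction from entropy estimation.

For example, a browser vendor may want the joint entropy of many device attributes, in order to measure how well they identify a user. With this motivation, Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Muñoz Medina and Syed [5] studied distributions on $d$ variables whose dependencies form an unknown tree. They showed that a private algorithm can estimate the entropy from nearly linearly many samples. Their algorithm explores the tree by breadth-first search, so it is interactive. The non-interactive alternative is the Chow-Liu algorithm [8], which examines all $\binom d2$ pairs of variables.

Can a server that must fix all its queries in advance do better by choosing them at random? A random pair is an edge of the tree with probability only $2/d$, and the server cannot follow up on any dependence it finds. We show that it can nevertheless save a factor of about $\sqrt d$, and no more.

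### 1.1 Our contributions

- A non-interactive $\alpha$-locally differentially private algorithm with error $\epsilon d$, using $O(d^{3/2}\log d/\alpha^2)$ samples and one bit per sample (Theorem 5.2). It works for every tree-structured distribution. The hidden constant depends on $\epsilon$ and the support size, and we do not obtain a polynomial bound on it.
- A simpler algorithm, with polynomial dependence on $1/\epsilon$, for trees whose edges are all noisy (Theorem 5.3).
- A lower bound of $\Omega(d^{3/2})$ for non-interactive algorithms that observe pairs or triplets of variables, even without privacy (Theorem 5.4).
- A lower bound of $\Omega(d^{3/2}/\alpha^2)$ for all non-interactive $\alpha$-locally differentially private algorithms (Theorem 5.5). For every small fixed $\epsilon$, this determines the non-interactive sample complexity up to one factor of $\log d$.

## 2 Related Work

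The closest work is [5], which we discuss in Section 5.5. It builds on Chazelle, Rubinfeld and Trevisan [7], who expressed the weight of a spanning tree through component counts of threshold graphs. Lemma 5.1 uses the same device. The Chow-Liu algorithm is analyzed for full samples in [4] and applied to locally private marginals in [9]. Locally private entropy estimation without structural assumptions is studied in [14].

Lugosi et al. [16] learn graphical models from adaptive covariance queries. Burova et al. [6] test the diameter, maximum degree and number of leaves of a tree by querying distances from a few random vertices. We use this query pattern too. They have an exact additive tree metric, whereas our measurements are noisy and mutual information is not additive along paths. Our basic edge test is the one that defines the relative neighborhood graph [17]. Our treatment of ties draws on Gács-Körner common information [12] and the double Markovity lemma (see [11]).

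Interaction is known to help in other locally private problems [15, 2]. Counting the small subgraphs of a fixed query graph is an established route to non-adaptive lower bounds in property testing [13, 3], and Theorem 5.4 takes this route. Theorem 5.5 starts from a chi-square bound of the kind used in [1], and combines it with moment matching and a replacement argument in the style of Lindeberg.

## 3 Entropy Measures

We write $H$ for Shannon entropy in bits and $I$ for mutual information. We also use the pseudometric
$$\rho(S,R)=H(S\mid R)+H(R\mid S).$$
Replacing $S$ by $R$ changes $H(S)$ and $I(S;Z)$ by at most $\rho(S,R)$.

A random vector $X\in[c]^d$ is *tree-structured* if it is a Markov random field on a tree $T$ with vertex set $[d]$. In particular, $X_a$ and $X_b$ are independent given $X_w$ whenever $w$ is on the path from $a$ to $b$. The Chow-Liu identity [8] states that
$$H(X)=\sum_v H(X_v)-\sum_{uv\in T}I(X_u;X_v).\tag{1}$$

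## 4 Estimation Algorithms and Evaluation Criteria

We use the model of [5]. Each of $n$ users holds an independent sample of $X$. In a *non-interactive* algorithm, the server draws public random bits and uses them to assign a randomizer to every user. The users return their randomized messages simultaneously, and the server outputs an estimate $\hat H$.

- *Sample complexity* is the number $n$ of users.
- The algorithm is *$\alpha$-locally differentially private* if, for every value of the public bits, changing a user's sample changes the probability of any set of messages by a factor of at most $e^\alpha$. We assume $0<\alpha\le1$.
- The algorithm has *error $\epsilon d$* on a class of distributions if $|\hat H-H(X)|\le\epsilon d$ with probability at least $2/3$ on each member.

Taking the median of $O(\log\frac1\delta)$ parallel runs raises the success probability to $1-\delta$. Constants in $O(\cdot)$ may depend on $c$.

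## 5 Estimating Shannon Entropy in a Single Round

### 5.1 Estimating the Pairwise Marginals of One Variable

The *row* of a vertex $a$ consists of the joint probability tables of $(X_a,X_w)$ for all $w\in[d]$. An estimated table is *$\eta$-good* if it gives $I(S;R)$ and $\rho(S,R)$ within $\eta$ for all functions $S$ of $X_a$ and $R$ of $X_w$.

To estimate an entry of a table, the server asks fresh users for its indicator through one-bit randomized response. It then replaces the estimated table by a nearest probability table. Distributions on $k$ points at $\ell_1$ distance $x\le1/2$ have entropies within $x\log(k/x)$ [10, Theorem 17.3.3]. By Hoeffding's inequality,
$$O\left(\frac{\log^2(2/\eta)\,\log d}{\alpha^2\eta^2}\right)\tag{2}$$
users make a table $\eta$-good with probability at least $1-1/(100d^2)$. A hat will denote a quantity computed from the estimated tables.

### 5.2 Our Algorithm for Tree-structured Joint Distributions

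Suppose the server obtains the rows of a random set $B$ that contains each vertex with probability $p$. About $p^2d$ edges of $T$ have both endpoints in $B$, so $p$ of order $1/\sqrt d$ gives a constant-size sample of edges. Two rows also suggest a test for being an edge. Let
$$\beta(S,S')=\max_w\min\{I(S;X_w),I(S';X_w)\}-I(S;S').$$
By the data processing inequality, $\beta(X_u,X_v)=0$ for every edge $uv$, while a vertex between $a$ and $b$ typically makes $\beta(X_a,X_b)$ positive. This plan meets two obstacles.

**High degrees.** If $T$ is a star, then $B$ almost certainly misses the center, and so contains no edge. To correct for this, take a set $A$ of *anchors* and a set $M$ of *marked* vertices. Let $\varphi(w)=\log c$ for $w\in M$, and let $\varphi(w)=\max_{r\in A}I(X_r;X_w)$ otherwise. An empty maximum is $0$. Define
$$g(S,S')=\Big(I(S;S')-\max_w\min\{\varphi(w),I(S;X_w),I(S';X_w)\}\Big)_+ .$$

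**Lemma 5.1.** *For all sets $A$ and $M$,*
$$0\le H(X)-\Big(\sum_v g(X_v,X_v)-\sum_{uv\in T}g(X_u,X_v)\Big)\le(|A|+|M|)\log c .$$

An edge $uv$ has $g>0$ only if $X_v$ is more informative about $X_u$ than every anchor is. Random anchors therefore leave few such edges at any vertex.

**Ties.** Consider the path $a,u,v,b$ with variables $Y$, $(Y,Z)$, $(Y',Z')$, $Y'$, where $(Y,Y')$ is independent of $(Z,Z')$. The pair $ab$ passes the test. Moreover, its two rows are the same as they would be if $Z$ and $Z'$ were independent, and in that case $ab$ is an edge of a valid tree. We therefore let such pairs be counted. The true edge $uv$ can simulate them and subtract their contribution, which amounts to a Möbius inversion.

To make this precise, a *feature* of a vertex $a$ is a partition of $[c]$, viewed as the random variable that records the cell containing $X_a$. Features of different vertices are distinct objects. A *coarsening* of a feature is obtained by merging zero or more cells.

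A pair of features $(S,S')$ is an *$(x,y)$-link* if the following conditions hold, and also hold with $S$ and $S'$ exchanged.

- **(L1)** No feature $Q$ has $x<\rho(S,Q)\le y$, and no feature $Q$ of a marked vertex has $\rho(S,Q)\le y$.
- **(L2)** Every coarsening $Q$ of $S$ has $\rho(S,Q)\le x$ or $I(Q;S')\le I(S;S')-y$.
- **(L3)** $\beta(S,S')\le x$.

The algorithm works at two scales $\eta\ll\tau$. The *class* of $S$ is $[S]=\{Q:\rho(S,Q)\le\tau/2\}$, and $V(S)$ is the set of vertices with a feature in $[S]$. The *type* of $(S,S')$ is $([S],[S'])$. A pair or type is *diagonal* if $[S]=[S']$, and *proper* otherwise.

Let $\kappa=\epsilon/C_0$ for a large constant $C_0=C_0(c)$, and let $J=\lceil\kappa^{-2}\rceil$. Appendix B fixes decreasing scales $(\eta_j,\tau_j)_{j\le J}$ that depend only on $c$ and $\epsilon$. We assume $d\ge\kappa^{-4}$. For smaller $d$, the server estimates every table and runs the Chow-Liu algorithm.

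> **Algorithm 1: Non-interactive Shannon entropy estimation**
>
> 1. Let $p=1/(\kappa\sqrt d)$. Put each vertex in $A$, $B$ and $M$ independently, with probabilities $p$, $p$ and $\kappa$. Draw $j\in[J]$ uniformly and let $(\eta,\tau)=(\eta_j,\tau_j)$.
> 2. Abort if $|A\cup B|>200pd$. Otherwise collect, in one round, $\eta_J$-good rows for all vertices of $A\cup B$.
> 3. For features $S,S'$ of vertices in $B$, *accept* $(S,S')$ if the estimates satisfy the definition of a $(6\eta,\tau)$-link.
> 4. For each accepted pair, recursively compute
> $$\nu(S,S')=\hat g(S,S')-\sum\nu(Q,Q').$$
> The sum takes one accepted pair of coarsenings $(Q,Q')$ of $(S,S')$ from each type that occurs among such pairs, other than the type of $(S,S')$. Let $\nu=0$ on pairs that are not accepted.
> 5. With $S$ ranging over the features of $a$ and $S'$ over those of $b$, let
> $$F(a)=\hat g(X_a,X_a)-\sum_S\frac{|V(S)|-1}{|[S]|}\,\nu(S,S),\qquad F(a,b)=\frac12\sum_{(S,S')\text{ proper}}\frac{\nu(S,S')}{|[S]|\,|[S']|}.$$
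> 6. Return $\hat H=p^{-1}\sum_{a\in B}F(a)-p^{-2}\sum_{a\ne b\in B}F(a,b)$, where the second sum is over ordered pairs.

By (L1), the estimated rows determine the classes of an accepted pair exactly, so the server can carry out steps 4 and 5.

**Theorem 5.2.** *Algorithm 1 is non-interactive and $\alpha$-locally differentially private, and each user sends one bit about at most two variables. For every $c\ge2$ and $\epsilon\in(0,1)$, it uses at most $C(c,\epsilon)\,d^{3/2}\log d/\alpha^2$ samples and has error $\epsilon d$ on all tree-structured distributions on $[c]^d$.*

### 5.3 Our Algorithm for Trees with Noisy Edges

Call $X$ *$\gamma$-noisy* if $\Pr[X_v=y\mid X_u=x]\ge\gamma$ for all adjacent $u,v$ and all $x,y\in[c]$. Tree Ising models with bounded couplings and no external field are examples. For these distributions the basic edge test suffices.

> **Algorithm 2: Non-interactive estimation with noisy edges**
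>
> 1. Draw $A$ and $B$ as in Algorithm 1, with the same abort rule. Let $M=\emptyset$ and $\eta=\gamma\kappa/10$. Collect $\eta$-good rows for $A\cup B$.
> 2. Let $F(a)=\hat g(X_a,X_a)$.
> 3. Let $F(a,b)=\frac12\hat g(X_a,X_b)$ if $\hat I(X_a;X_b)\ge2\kappa$ and $\hat\beta(X_a,X_b)\le2\eta$. Otherwise let $F(a,b)=0$.
> 4. Return $\hat H$ as in Algorithm 1.

**Theorem 5.3.** *Algorithm 2 has the privacy and communication guarantees of Algorithm 1. For $d\ge(C_0/\epsilon)^4$, it has error $\epsilon d$ on $\gamma$-noisy tree-structured distributions, and its sample complexity is*
$$O\left(\frac{d^{3/2}\log d\,\log^2(2/(\gamma\epsilon))}{\alpha^2\gamma^2\epsilon^3}\right).$$

### 5.4 Lower Bounds

There are absolute constants $\epsilon_0,c_0>0$ such that the following theorems hold for all sufficiently large $d$. Both allow public randomness. We have not tried to optimize the constants.

**Theorem 5.4.** *Suppose a non-interactive algorithm, private or not, observes at most $s$ variables of each sample, chosen by the server. If it has error $\epsilon_0d$ on all binary tree-structured distributions, then $n\ge c_0d^{3/2}/s^2$.*

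**Theorem 5.5.** *If a non-interactive $\alpha$-locally differentially private algorithm has error $\epsilon_0d$ on all binary tree-structured distributions, then $n\ge c_0d^{3/2}/\alpha^2$.*

Our algorithms compare the rows of two nearby vertices, and the lower bounds show that this is unavoidable. We construct two random trees on 34 vertices whose mean entropies differ, although any one row and three further pairs have the same joint law in both. We then hide $\Theta(d)$ copies among the coordinates. With $o(d^{3/2})$ pair observations, it is unlikely that any copy contains two disjoint observed pairs, which gives Theorem 5.4. A general randomizer can mix information from all the copies, so Theorem 5.5 needs an analytic version of this count.

### 5.5 Comparison to Prior Work

For fixed $\epsilon$, the best non-interactive algorithm we know of is the private Chow-Liu algorithm, which uses $O(d^2\log d/\alpha^2)$ samples. Theorem 5.2 improves on it by a factor of $\sqrt d$.

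Theorem 5.5 of [5] states that every non-interactive algorithm with $o(d^2)$ pair observations has error $\Omega(d)$ on some binary tree-structured distribution. Its proof considers a deterministic choice of pairs, and in that case the conclusion is true. Indeed, a maximal matching of unobserved pairs misses only $o(d)$ vertices, since the missed vertices are pairwise observed. Making matched bits equal, instead of independent, then changes the entropy by $d/2-o(d)$ and changes no observed marginal. However, the model of [5] permits public randomness. Our Theorem 5.2, with $\epsilon$ tending to zero slowly enough, shows that the statement is false for randomly chosen pairs.

Theorem 5.2 of [5] gives a sequentially interactive algorithm with $\tilde O(d/(\alpha^2\epsilon^5))$ expected samples. Our Theorem 5.5 thus confirms the qualitative conclusion of [5] that interaction gives a polynomial advantage, and extends it from pair observations to all private randomizers.

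## 6 Conclusion and Future Work

At small constant error per variable, non-interactive private estimation of the entropy of a tree-structured distribution takes $d^{3/2}/\alpha^2$ samples, up to a factor of $\log d$. One-bit messages about pairs of variables are enough to reach this rate.

We leave open the logarithmic gap, and whether the constant in Theorem 5.2 can be made polynomial in $c/\epsilon$. Our hard distributions contain variables that determine each other exactly, so we also do not know whether the exponent in Theorem 5.3 is optimal for noisy trees.

## A Proof of Lemma 5.1

Let $m(u,v)=\max_w\min\{\varphi(w),I(X_u;X_w),I(X_v;X_w)\}$. If $u=v$ or $uv\in T$, then data processing gives $m(u,v)\le I(X_u;X_v)$. By (1), the quantity to be bounded therefore equals
$$\sum_v m(v,v)-\sum_{uv\in T}m(u,v).\tag{3}$$

Fix $0<t\le\log c$. By data processing, $N_t(w)=\{v:I(X_v;X_w)\ge t\}$ is either empty or a subtree containing $w$. Let $T_t$ be the union of these subtrees over all $w$ with $\varphi(w)\ge t$. This forest contains a vertex $v$ exactly when $m(v,v)\ge t$, and a tree edge $uv$ exactly when $m(u,v)\ge t$. Hence (3) is the integral over $t$ of the number of components of $T_t$.

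By the definition of $\varphi$, each nonempty subtree in the union meets $A\cup M$. So $T_t$ has at most $|A|+|M|$ components. ∎

## B Proof of Theorem 5.2

Privacy and communication follow from the use of randomized response. The algorithm estimates $O(pd^2)=O(d^{3/2}/\kappa)$ tables, so (2) gives the sample bound. It remains to bound the error.

Imagine that all tables are estimated before $A,B,M,j$ are drawn. With probability at least $0.99$ they are all $\eta_J$-good, and we fix such estimates. Then $F(a)$ and $F(a,b)$ are defined for all vertices and do not depend on $B$. By Markov's inequality, the algorithm aborts with probability at most $0.01$. It thus suffices to show that, without the abort rule,
$$\mathbb E|\hat H-H(X)|=O(\kappa d),\tag{4}$$
since the theorem then follows from Markov's inequality for large $C_0$.

**The scales.** In this appendix, $o(1)$ denotes a quantity bounded by a function of $(c,\tau,\eta)$ that tends to $0$ as $\eta\to0$ with $c,\tau$ fixed. The proof uses finitely many such functions, including fixed multiples of $\eta$. Let $\tau_1=\kappa$. Given $\tau_j$, choose $\eta_j>0$ so small that all these functions are below $\tau_j/10$, and let $\tau_{j+1}=\eta_j/4$. The intervals $(\eta_j,4\tau_j]$ are disjoint.

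From now on, *link* means $(8\eta,\tau/2)$-link. Since the tables are good, every accepted pair is a link, and every $(4\eta,2\tau)$-link is accepted. If $S$ occurs in a link, then all of $[S]$ lies within $8\eta$ of $S$. Two such classes are therefore equal or disjoint.

### B.1 Every link belongs to an edge

**Lemma B.1.** *Let $S,S',R$ take at most $c$ values each.*

*(a) If $H(S\mid R)=o(1)$, then some function $Q$ of $R$ has $\rho(S,Q)=o(1)$.*

*(b) Suppose $I(S;S'\mid R)=o(1)$ and $I(R;S'\mid S)=o(1)$. Suppose also that every function $Q$ of $S$ has $\rho(S,Q)=o(1)$ or $I(Q;S')\le I(S;S')-\tau/2$. Then $H(S\mid R)=o(1)$.*

*Proof.* The set of joint laws is compact, entropy is continuous on it, and there are finitely many partitions of $[c]$. By passing to a convergent subsequence of counterexamples, it suffices to prove both claims with $0$ in place of $o(1)$.

Then (a) is immediate. In (b), the conditional laws of $S'$ given $S$, given $(S,R)$, and given $R$ agree almost surely. Call this random law $Q$. It is a function of $S$ with $I(Q;S')=I(S;S')$, so $H(S\mid Q)=0$. It is also a function of $R$, so $H(S\mid R)=0$. ∎

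**Lemma B.2.** *Let $(S,S')$ be a link.*

*(a) If $R$ is a feature with $H(S\mid R)=o(1)$, then $R$ has a coarsening in $[S]$. Moreover, $V(S)=\{w:H(S\mid X_w)\le8\eta\}$, and this set is a subtree.*

*(b) If $H(S\mid S')=o(1)$, then the link is diagonal.*

*(c) If the link is proper, then $V(S)$ and $V(S')$ are disjoint and are joined by exactly one edge of $T$.*

*Proof.* Let $S$ and $S'$ be features of $a$ and $b$.

(a) The first claim is Lemma B.1(a), and the formula for $V(S)$ follows from it and (L1). The set is connected because $H(S\mid X_w)$ cannot increase as $w$ moves toward $a$.

(b) Apply Lemma B.1(b) to the pair $(S',S)$ with $R=S$. It gives $H(S'\mid S)=o(1)$, so $S'\in[S]$.

(c) Suppose $w\in V(S)\cap V(S')$. Then (L3) at $w$ gives $\min\{H(S),H(S')\}\le I(S;S')+16\eta$, and the link is diagonal by (b). So the two subtrees are disjoint.

Now let $w$ be on the path from $a$ to $b$, so that $I(S;S'\mid X_w)=0$. By (L3) and symmetry, we may assume $I(X_w;S')\le I(S;S')+8\eta$. Then $I(X_w;S'\mid S)\le8\eta$, and Lemma B.1(b) and part (a) give $w\in V(S)$. The two subtrees thus cover the path, so they are adjacent. ∎

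For an oriented edge $e=(u,v)$, let $\Lambda(e)$ be the set of types of links $(S,S')$ with $u\in V(S)$ and $v\in V(S')$. Each vertex has $O(1)$ features, so $|\Lambda(e)|=O(1)$. By Lemma B.2, a proper type lies in $\Lambda(e)$ for exactly one oriented edge. A diagonal type does so for exactly $2(|V(S)|-1)$ oriented edges.

For a proper type $\lambda=([S],[S'])$, let $\bar\nu(\lambda)$ be the average of $\nu$ over $[S]\times[S']$. For a diagonal type, let it be the average of $\nu(Q,Q)$ over $Q\in[S]$. The weights in step 5 then give
$$Z:=\sum_aF(a)-\sum_{a\ne b}F(a,b)=\sum_v\hat g(X_v,X_v)-\frac12\sum_{e}\sum_{\lambda\in\Lambda(e)}\bar\nu(\lambda),\tag{5}$$
where $e$ ranges over oriented edges.

Each recursive call in step 4 reduces the number of cells. Hence $|\nu(S,S')|$ is at most $O(1)$ times the largest value of $\hat g$ on pairs of coarsenings of $(S,S')$. In particular, $\nu=O(1)$.

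### B.2 Most edges are counted correctly

**Lemma B.3.** *Let $(S,S')$ be an $(x,y)$-link with $x\le8\eta$ and $y\ge\tau/2$. If $\rho(S,R)\le x$ and $\rho(S',R')\le x$, then $(R,R')$ is a $(4x,y/2)$-link.*

*Proof.* Every feature is within $2x$ of $R$ or farther than $y-x$ from it, and features of marked vertices are of the second kind. This gives (L1). The value of $\beta$ changes by at most $3x$, which gives (L3).

For (L2), let $Q$ be a coarsening of $R$ with $I(Q;R')>I(R;R')-y/2$. Since $H(Q\mid S)\le x$, Lemma B.1(a) gives a coarsening $\tilde Q$ of $S$ with $\rho(Q,\tilde Q)=o(1)$. Then $I(\tilde Q;S')>I(S;S')-y$, so $\rho(S,\tilde Q)\le x$. Thus $\rho(R,Q)=o(1)$, which forces $\rho(R,Q)\le2x$. ∎

The *critical values* of an edge $uv$ are the following numbers.

- $\beta(R,R')$ and $I(R;R')-I(Q;Q')$, for all features $Q,R$ of $u$ and $Q',R'$ of $v$.
- $\rho(R,Q)$, where $R$ is a feature of $u$ or $v$, and $Q$ is any feature no farther from $R$ than the nearest feature of a marked vertex. If $M=\emptyset$, all $Q$ are included.

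The edge is *clean* if no critical value lies in $(\eta,4\tau]$.

For a fixed $R$, order the vertices by the distance from $R$ to their nearest feature. In expectation, at most $1/\kappa$ vertices precede the first marked one. An edge therefore has $O(1/\kappa)$ distinct critical values in expectation. Each lies in at most one of the $J$ intervals, so
$$\Pr[uv\text{ is not clean}]=O(1/(\kappa J))=O(\kappa).\tag{6}$$

**Lemma B.4.** *If $e=(u,v)$ is clean, then $\sum_{\lambda\in\Lambda(e)}\bar\nu(\lambda)=g(X_u,X_v)+O(\eta)$.*

*Proof.* **Step 1: if $([S],[S'])\in\Lambda(e)$, then every pair in $[S]\times[S']$ is accepted.** Choose features $R\in[S]$ of $u$ and $R'\in[S']$ of $v$. By Lemma B.3, they form a $(32\eta,\tau/4)$-link. By cleanliness, all features of marked vertices are then farther than $4\tau$ from $R$ and $R'$. So all distances up to $4\tau$ from $R$ or $R'$ are critical, and cleanliness shows that $(R,R')$ is an $(\eta,4\tau)$-link.

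In particular, $[S]$ lies within $\eta$ of $R$, and $[S']$ within $\eta$ of $R'$. By Lemma B.3 again, every pair in $[S]\times[S']$ is a $(4\eta,2\tau)$-link and is accepted.

**Step 2: $\nu$ varies by $O(\eta)$ within each type of $\Lambda(e)$.** Let $(S,S')$ and $(S_1,S_1')$ have the same type in $\Lambda(e)$. Let $(Q,Q')$ be an accepted pair of coarsenings of $(S,S')$. By Lemma B.2(a), its type lies in $\Lambda(e)$, and $(S_1,S_1')$ has a pair of coarsenings of the same type. That pair is accepted by Step 1. The recursions for $\nu(S,S')$ and $\nu(S_1,S_1')$ therefore sum over the same types.

Coarsening to a different type lowers $H(S)+H(S')$ by more than $\tau/2$. Within a type, both this sum and $\hat g$ vary by $O(\eta)$. The claim follows by induction over the $O(1)$ types, in increasing order of $H(S)+H(S')$.

**Step 3: a pair that represents the edge.** Among features $R$ of $u$ and $R'$ of $v$ with $I(R;R')\ge I(X_u;X_v)-\eta$, choose a pair with the fewest cells in total. By cleanliness, any further merging of cells loses at least $3\tau$ of mutual information. By data processing, $\beta(R,R')\le\eta$. So (L2) and (L3) hold with parameters $(\eta,3\tau)$. We also have
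$$I(X_u;X_v\mid Y)\le\eta\qquad\text{for }Y\in\{R,R'\}.\tag{7}$$

Let $w$ be on $u$'s side of the edge. The smaller of $I(X_u;X_w)$ and $I(X_v;X_w)$ is the second. For $Y\in\{R,R'\}$, data processing and (7) give $I(X_w;X_v\mid Y)\le\eta$, and hence $I(Y;X_w)\ge I(X_v;X_w)-\eta$. The other side of the edge is symmetric. Passing from $(X_u,X_v)$ to $(R,R')$ thus lowers each minimum in the definition of $g$ by at most $\eta$, and cannot raise it. Therefore
$$g(R,R')=g(X_u,X_v)+O(\eta).\tag{8}$$

**Step 4: every type in $\Lambda(e)$ occurs among the coarsenings of $(R,R')$.** By Step 1, we may represent the type by a link $(Q,Q')$ of features of $u$ and $v$. By (7), $I(Q;Q'\mid R)\le\eta$. We claim that also
$$I(R;Q'\mid Q)\le I(X_u;Q')-I(Q;Q')\le8\eta.$$
The first inequality holds because $R$ and $Q$ are functions of $X_u$. If the link is diagonal, the second follows from $H(Q'\mid Q)\le8\eta$. If it is proper, Lemma B.2(b) gives $I(Q;X_u)=H(Q)>I(Q;Q')+8\eta$, and the second inequality follows from (L3) at $w=u$.

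Lemma B.1(b) now gives $H(Q\mid R)=o(1)$. Symmetrically, $H(Q'\mid R')=o(1)$. Lemma B.2(a) completes the step.

**Step 5: conclusion.** Suppose first that a feature of a marked vertex $w$ lies within $\eta$ of $R$. The case of $R'$ is symmetric. Any link $(Q,Q')$ as in Step 4 would have $H(Q\mid X_w)=o(1)$, so $w\in V(Q)$, contrary to (L1). Thus $\Lambda(e)$ is empty. Using this $w$ in the definition of $g$ gives $g(R,R')\le\eta$, and (8) proves the lemma in this case.

Otherwise, cleanliness gives (L1) with parameters $(\eta,4\tau)$. So $(R,R')$ is accepted and its type lies in $\Lambda(e)$. By Steps 1, 2 and 4, the recursion for $\nu(R,R')$ runs over exactly the other types of $\Lambda(e)$. Step 2 then gives $\sum_\lambda\bar\nu(\lambda)=\hat g(R,R')+O(\eta)$, and (8) finishes the proof. ∎

An edge that is not clean contributes $O(1)$ to (5). Also $\mathbb E(|A|+|M|)\le2\kappa d$, because $p\le\kappa$. Combining (5), (6), Lemma B.4 and Lemma 5.1 gives
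$$\mathbb E|Z-H(X)|=O(\kappa d).\tag{9}$$

### B.3 The sampling error

Let $D(a)=|\{v:I(X_a;X_v)>\varphi(a)\}|$.

**Lemma B.5.** *Let $G(a,b)=O(1)$ be functions of $(A,M,j)$, defined for $a\ne b$, and let $L(a)=\sum_b(|G(a,b)|+|G(b,a)|)$. Suppose that $L(a)=O(\min\{D(a),L_0(a)\})$, where $L_0\ge0$ is a function of $(M,j)$ and $\sum_aL_0(a)=O(d)$. Then*
$$\mathbb E\Big|p^{-2}\sum_{a\ne b\in B}G(a,b)-\sum_{a\ne b}G(a,b)\Big|=O(\kappa d).$$

*Proof.* Order the vertices $v$ by decreasing $I(X_a;X_v)$. Those counted by $D(a)$ all precede the first anchor, so $\mathbb E[D(a)\mid M,j]\le1/p$. Since $L(a)^2=O(D(a)L_0(a))$, we get $\mathbb E\sum_aL(a)^2=O(d/p)$.

Given $(A,M,j)$, the sampled sum is unbiased, and terms with disjoint vertex pairs are independent. Its variance is at most
$$2p^{-2}\sum_{a\ne b}G(a,b)^2+p^{-1}\sum_aL(a)^2 .$$
The expectation of this bound is $O(d/p^2)=O(\kappa^2d^2)$. ∎

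Since $|V(S)|\le|[S]|$, we have $F(a)=O(1)$. The first sum in $\hat H$ therefore has expected sampling error $O(\sqrt{d/p})=O(\kappa d)$.

For the second sum, give each proper link $(S,S')$ the *weight* $1/(|[S]|\,|[S']|)$. Each type has total weight at most $1$, so all weights sum to $O(d)$. Let $L_0(a)$ be the total weight of the proper links that use a feature of $a$. The definition of a link does not involve $A$, so neither does $L_0$.

Call a term of $F(a,b)$ *minor* if $I(S;S')\le\max\{\varphi(a),\varphi(b)\}+8\eta$. For a minor term, taking $w=a$ or $w=b$ shows that $g\le8\eta$ on every pair of coarsenings, so $\nu(S,S')=O(\eta)$. Minor terms thus contribute $O(\eta d)$ to both $Z$ and $\hat H$, in expected absolute value.

Let $G(a,b)$ be the sum of the remaining terms. The type of such a term belongs to a single oriented edge $(u,v)$. Since $V(S)$ is a subtree containing $a$ and $u$ but not $v$, this is the last edge on the path from $a$ to $v$. Moreover,
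$$I(X_a;X_v)\ge I(S;S')-H(S'\mid X_v)>\varphi(a).$$
So at most $D(a)$ edges arise in this way, and each has $O(1)$ types. The terms of $G(b,a)$ are symmetric. Hence $L(a)=O(\min\{D(a),L_0(a)\})$, and Lemma B.5 applies.

We conclude that $\mathbb E|\hat H-Z|=O(\kappa d)$. Together with (9), this proves (4). ∎

## C Proof of Theorem 5.3

The algorithm estimates $O(d^{3/2}/\kappa)$ tables, so (2) gives the sample bound. As in Appendix B, we fix good estimates of all tables and prove (4).

The channel along an edge, in either direction, can be simulated by outputting a uniform symbol with probability $\gamma$ and applying another channel otherwise. Conditioning on this independent choice shows that crossing an edge multiplies mutual information by at most $1-\gamma$. If $w$ is strictly between $a$ and $b$, it follows that
$$I(X_a;X_b)\le(1-\gamma)\min\{I(X_a;X_w),I(X_b;X_w)\}.$$
So every non-edge has $\beta(X_a,X_b)\ge\gamma I(X_a;X_b)$.

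A non-edge with $\hat I\ge2\kappa$ therefore has $\hat\beta\ge\gamma\kappa-2\eta=8\eta$ and fails the test. Every edge with $I\ge3\kappa$ passes, because its $\beta$ is $0$. The remaining edges have $g<3\kappa$. Lemma 5.1 now gives (9) for $Z=\sum_aF(a)-\sum_{a\ne b}F(a,b)$.

Edges with $I(X_a;X_b)\le\max\{\varphi(a),\varphi(b)\}$ have $g=0$. They contribute $O(\eta d)$ to $Z$ and to $\hat H$ in expected absolute value. The other edges satisfy Lemma B.5, with $L_0(a)$ equal to the degree of $a$ in $T$. The terms $F(a)$ are handled as before, and (4) follows. ∎

## D Proof of Theorem 5.4

### D.1 A pair of random trees

A *block* has 34 vertices. Two of them sit at positions $0$ and $4$ of a line segment, which we call the left and right ends. The other 32 are movable, with eight of each of the following kinds. A movable vertex is either *in*, at a position on the segment, or *out*, hanging from one end by its own edge.

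| Kind | Position when in | Edge when out | Distance is the same from |
|---|---|---|---|
| 1 | 3 | length 3, at the left end | the left end and other vertices hanging there |
| 2 | 3 | length 1, at the left end | position 1 |
| 3 | 1 | length 3, at the right end | the right end and other vertices hanging there |
| 4 | 1 | length 1, at the right end | position 3 |

The last column lists locations whose distance to the vertex does not depend on whether it is in or out. Every possible location appears in this column.

A *state* is the set of vertices that are in. It defines a weighted tree, in which the vertices on the segment are joined in order and vertices at the same position are joined by edges of length $0$. Let $\ell(a,b)$ be the distance in this tree. Moving one vertex changes no distance between two others.

To obtain a distribution on $\{\pm1\}^{34}$, give the left end a uniform sign, and flip the sign independently across each edge of length $\ell$ with probability $(1-2^{-\ell})/2$. Then $\mathbb E[X_aX_b]=2^{-\ell(a,b)}$, and all moments of odd order vanish.

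Let $\mu_0$ be uniform on the states of even size, and let $\mu_1$ be uniform on the states of odd size.

**Lemma D.1.** *The mean entropies of a block under $\mu_0$ and $\mu_1$ differ by a constant $\Delta>0$.*

*Proof.* Let $h_\ell$ be the binary entropy of $(1-2^{-\ell})/2$. The entropy of a block is $1$ plus the sum of $h_\ell$ over its edges. Let $x$ and $y$ indicate that positions $1$ and $3$ are empty. The segment contributes $h_4$ if both are empty, $h_1+h_3$ if exactly one is, and $2h_1+h_2$ if neither is. This is an affine function of $(x,y)$ plus $(h_2-2h_3+h_4)xy$.

A function of a proper subset of the 32 in/out choices has the same mean under $\mu_0$ and $\mu_1$. This covers the affine part and each hanging edge. The product $xy$ indicates the empty state, which has probability $2^{-31}$ under $\mu_0$ and $0$ under $\mu_1$. To four decimal places, $h_2=0.9544$, $h_3=0.9887$ and $h_4=0.9972$. So $\Delta=2^{-31}|h_2-2h_3+h_4|>0$. ∎

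Call a set $E$ of vertex pairs *thin* if it does not contain four distinct pairs $e,f,e',f'$ with $e\cap f=e'\cap f'=\emptyset$.

**Lemma D.2.** *If $E$ is thin, then $(\ell(e))_{e\in E}$ has the same joint law under $\mu_0$ and $\mu_1$.*

*Proof.* Remove two disjoint pairs from $E$, if there are any. The remaining pairs intersect pairwise, so they form a star or a triangle. Hence some vertex $u$ belongs to all but at most three pairs of $E$. These exceptional pairs and $u$ involve at most seven vertices. Fix one movable vertex of each kind outside these seven.

Given a state, find the location of $u$ in the last column of the table, and move the fixed vertex of the corresponding kind in or out. This map does not move $u$, so it is an involution. It reverses parity and preserves every distance in $E$. ∎

### D.2 The hard distributions

Place $k=\lfloor d/68\rfloor$ blocks in $[d]$ by a uniformly random injection. Draw their states independently from $\mu_b$, where $b\in\{0,1\}$. Different blocks are independent, and all remaining coordinates are independent uniform signs. Finally, multiply each coordinate $i$ by an independent uniform sign $\xi_i$. The placement, the states and $\xi$ are drawn once and are common to all users. The resulting distribution is tree-structured, since the components can be joined by edges between independent variables.

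The entropy has variance $O(d)$ under each value of $b$, and its two means differ by $k\Delta$. Let $\epsilon_0=\Delta/300$. By Chebyshev's inequality, an algorithm with error $\epsilon_0d$ identifies $b$ with probability at least $2/3-o(1)$ as $d\to\infty$. The total variation distance between its two transcript laws must therefore satisfy
$$\mathrm{TV}\ge1/3-o(1).\tag{10}$$
This distance is an average over the public bits, so it suffices to bound it for each fixed value of them.

### D.3 Counting observed pairs

Call a pair *observed* if some user reveals both of its coordinates. There are at most $ns^2$ observed pairs. Four given coordinates lie in one block with probability $O(d^{-3})$. So, except with probability $O(n^2s^4/d^3)$, no block contains two disjoint observed pairs.

Condition on such a placement and on $\xi$. The observed pairs in each block form a thin set. Each user sees at most three coordinates of any block, and their law is determined by their pairwise correlations. By Lemma D.2, the transcript has the same law for both values of $b$. Thus $\mathrm{TV}=O(n^2s^4/d^3)$, and (10) proves the theorem. ∎

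## E Proof of Theorem 5.5

We use the distributions of Appendix D.2 and fix the public bits. The letter $C$ denotes absolute constants.

Let $\pi_i$ be the law of user $i$'s message on a uniform input. Let $q_i(z\mid x)$ be the density of the message on input $x$ with respect to $\pi_i$. Privacy gives $e^{-\alpha}\le q_i\le e^\alpha$. With $\chi_U(x)=\prod_{a\in U}x_a$, expand
$$q_i(z\mid x)=1+\sum_{U\ne\emptyset}q_{i,U}(z)\chi_U(x),\qquad W(U)=\sum_i\|q_{i,U}\|^2_{L^2(\pi_i)}.$$
Each $q_{i,U}$ has integral zero. By Parseval's identity,
$$\sum_{U\ne\emptyset}W(U)\le n(e^\alpha-1)^2\le N:=3\alpha^2n.\tag{11}$$

We change the laws of the states from $\mu_0$ to $\mu_1$ one block at a time, and add up the resulting distances.

### E.1 Replacing one block

Fix a block $B$. Condition on the placement, on $\xi$, and on the states of all other blocks. Below, $S$ ranges over the nonempty subsets of $B$ of even size, and $e,f$ range over pairs in $B$. Define
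$$\psi_{i,S}=\sum_{U:\,U\cap B=S}q_{i,U}\;\mathbb E[\chi_{U\setminus B}(X)],\qquad K_S=\sum_i\|\psi_{i,S}\|_2^2,\qquad t_S=\min\{1,4K_S\}.$$

**Lemma E.1.** *Changing the law of the state of $B$ from $\mu_0$ to $\mu_1$ changes the conditional transcript law, in total variation, by at most*
$$C\sum_{e\cap f=\emptyset}t_et_f+C\sum_{|S|\ge4}\sqrt{t_S}.$$

*Proof.* Let $\psi_{i,\emptyset}$ be the density of message $i$ when $X_B$ is replaced by uniform signs. For a complex vector $\zeta=(\zeta_S)$, set
$$\psi_i(\zeta)=\psi_{i,\emptyset}+\sum_S\zeta_S\psi_{i,S},\qquad\Phi(\zeta)=\bigotimes_i\psi_i(\zeta).$$
A state of $B$ has a moment vector $\theta$, where $\theta_S=\mathbb E[\chi_S(X)]$. In that state, the transcript has density $\Phi(\theta)$, and $\psi_i(\theta)\ge e^{-1}$. Each $\psi_{i,S}$ has integral zero, so Cauchy-Schwarz gives
$$\|\psi_i(\zeta)\|_1^2\le\int\frac{|\psi_i(\zeta)|^2}{\psi_i(\theta)}\,d\pi_i=1+\int\frac{|\psi_i(\zeta)-\psi_i(\theta)|^2}{\psi_i(\theta)}\,d\pi_i\le1+C\sum_S|\zeta_S-\theta_S|^2\|\psi_{i,S}\|_2^2 .$$
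Here we used that the number of sets $S$ is an absolute constant. Multiplying over users gives
$$\|\Phi(\zeta)\|_1\le\exp\Big(C\sum_S|\zeta_S-\theta_S|^2K_S\Big).\tag{12}$$

Discard the sets with $K_S=0$, since $\Phi$ does not depend on their variables. Call $S$ *heavy* if $K_S\ge1/4$, and *light* otherwise. Expand the polynomial $\Phi$ in its light variables:
$$\Phi(\zeta)=\sum_m\zeta_{\rm light}^m\,\Phi_m(\zeta_{\rm heavy}),$$
where $m$ is a multi-index. Set $\zeta_S=\theta_S$ for heavy $S$, and let $|\zeta_S|=K_S^{-1/2}$ for light $S$. On this torus, the right side of (12) is at most $C$. Cauchy's integral formula and $|\theta_S|\le1$ give, for every state,
$$\|\theta_{\rm light}^m\Phi_m(\theta_{\rm heavy})\|_1\le C\prod_{S\text{ light}}K_S^{m_S/2}\le C\,2^{-|m|}\prod_{S\in E_m}\sqrt{t_S}.\tag{13}$$
Here $E_m$ consists of the light sets with $m_S>0$ and all the heavy sets, which have $t_S=1$.

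The term indexed by $m$ depends on the state only through $(\theta_S)_{S\in E_m}$. There are three cases.

- If $E_m$ is a thin set of pairs, the term has the same mean under $\mu_0$ and $\mu_1$ by Lemma D.2, so it cancels.
- If $E_m$ contains a set $S$ with $|S|\ge4$, the last product in (13) is at most $\sqrt{t_S}$.
- Otherwise $E_m$ contains distinct pairs $e,f,e',f'$ with $e\cap f=e'\cap f'=\emptyset$. The product is then at most $\sqrt{t_et_ft_{e'}t_{f'}}\le\frac12(t_et_f+t_{e'}t_{f'})$.

Since $\sum_m2^{-|m|}\le C$, summing over $m$ proves the lemma. ∎

### E.2 Averaging over signs and placements

For a pair $e\subset B$, let $r_e=\sum_i\|\psi_{i,e}-q_{i,e}\|_2^2$. Then $t_e\le\min\{1,8W(e)+8r_e\}$, and consequently
$$t_et_f\le64\,W(e)W(f)+8r_e+8r_f.\tag{14}$$

Call $U$ *aligned* if it lies in the union of the blocks and meets each block in an even number of coordinates. If $U\cap B=S$, then $\mathbb E[\chi_{U\setminus B}(X)]$ equals $\chi_{U\setminus B}(\xi)$ times a number in $[-1,1]$. That number does not depend on $\xi$, and it vanishes unless $U$ is aligned. By orthogonality of the characters,
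$$\mathbb E_\xi K_S\le\sum_{\substack{U\text{ aligned}\\U\cap B=S}}W(U),\qquad\mathbb E_\xi\,r_e\le\sum_{\substack{U\text{ aligned},\ |U|\ge4\\U\cap B=e}}W(U).\tag{15}$$

We next bound the probability that a fixed set $U$ of even size $l\le d/2$ is aligned. Larger sets are never aligned. The blocks cover at most half of the coordinates, so the probability is at most $2^{-l}$. An aligned set also has a perfect matching in which every pair lies inside a block. There are at most $l^{l/2}$ matchings, and each has this property with probability at most $(33/(d-l))^{l/2}$. Hence
$$\Pr[U\text{ aligned}]\le\min\{2^{-l},(66\,l/d)^{l/2}\}.$$
Using the first bound for $l>4\log_2d$ and the second otherwise, we obtain
$$|U|\Pr[U\text{ aligned}]\le\begin{cases}C/d^2,&|U|=4,\\ C/d^3,&|U|\ge6.\end{cases}\tag{16}$$

Now sum over the blocks. Four given coordinates lie in one block with probability at most $C/d^3$, so (11) gives
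$$\mathbb E\sum_B\ \sum_{e\cap f=\emptyset}W(e)W(f)\le CN^2/d^3.$$
A set $U$ occurs in (15) for at most $|U|$ blocks, so (11) and (16) give
$$\mathbb E\sum_B\sum_er_e\le CN/d^2.$$
When $|S|\ge4$, every set $U$ in the bound for $K_S$ either has size at least six or consists of four coordinates of one block. Therefore $\mathbb E\sum_B\sum_{|S|\ge4}K_S\le CN/d^3$. This sum has $O(d)$ terms, so Cauchy-Schwarz gives
$$\mathbb E\sum_B\sum_{|S|\ge4}\sqrt{t_S}\le C\sqrt N/d.$$

Combining these three estimates with (14), Lemma E.1 and the convexity of total variation distance, we get
$$\mathrm{TV}\le C\left(\frac{N^2}{d^3}+\frac N{d^2}+\frac{\sqrt N}d\right).$$
If $n<c_0d^{3/2}/\alpha^2$, the right side is at most $9Cc_0^2+o(1)$. For a sufficiently small $c_0$, this contradicts (10). ∎
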